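\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{The Price of Dropping the Oldest Cut:\\ Sharp Memory Bounds for Temporal Bundle Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A temporal bundle stores the last $m$ cuts of an objective and discards the oldest at every step. This is the memory rule of the quantization-aware optimizer Q-MINO. Classical bundle theory does not cover it, because the discarded cut may be active. We determine its worst-case behavior in convex optimization, independently of the dimension. On smooth problems with condition number $\kappa$, the regularized cutting-plane method converges linearly from every initial bundle once $m\ge e^{C\kappa}$, and it can have an attracting cycle for every large even $m\le e^{c\kappa}$. From a single initial cut, $O(\kappa\log 2\kappa)$ cuts suffice. On Lipschitz problems, its worst-case error floor has order $1/\log m$, and that of the proximal bundle method has order $1/\sqrt{\log m}$, even from a single initial cut. The upper bounds hold for every eviction rule that keeps each cut for $m$ steps. The lower bounds hold in dimension polylogarithmic in $m$ and do not depend on how subgradients are selected.
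\end{abstract}

\section{Introduction}

Bundle methods stabilize nonsmooth optimization by combining gradients collected at several points [\cite{Kel60}; \cite{Lem75}; \cite{Wol75}]. Each stored linearization, or \textit{cut}, takes as much memory as the parameter vector, so large-scale implementations must discard cuts. The simplest rule is \textit{first-in, first-out} (FIFO). \citet{Li26} recently used it in Q-MINO, an optimizer meant to damp the oscillations of straight-through training of quantized networks [\cite{BLC13}; \cite{Nag22}]. Q-MINO steps along a regularized minimal-norm combination of its last $m$ gradients. Its analysis treats the difference between this direction and the current gradient as an error term, and so does not say what a bundle of size $m$ achieves. We answer this question for the two classical methods that underlie Q-MINO's subproblem.

\subsection{Eviction in Bundle Methods}

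The usual convergence proofs need the optimal value of the cutting-plane model to be nondecreasing while the proximal center is fixed. One can ensure this by keeping all active cuts, as in the limited-memory Kelley method of \citet{ZGU18}, or by keeping their \textit{aggregate} [\cite{Kiw83}; \cite{DG23}]. Analyses of implementations with a window of recent cuts accordingly add an aggregate cut [\cite{PZB22}; \cite{BLZ23}]. Pure FIFO eviction has neither safeguard. Every insertion raises the model value, and every deletion may lower it again.

The closest guarantees we know for pure windows rely on short steps. \citet{NF22} allow cyclic replacement, with a proximal parameter matched to the smoothness constant, in which case one cut is already enough. \citet{SGM21} analyze a windowed method as a perturbed subgradient method, with a bound that worsens as the window grows. In online learning, forgetting the oldest example is known to defeat the budget Perceptron [\cite{DSS08}] and all mean-based learners [\cite{SV24}]. We are not aware of an earlier dimension-free bound showing that a long window can replace aggregation in a bundle method.

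\subsection{Outline \& Summary of Contributions}

Section 2 defines the methods. Section 3 gives the upper bounds and Section 4 the matching constructions. All proofs are in Appendix A. Below, $G$ is a Lipschitz constant, $\mu$ a strong convexity constant, $D$ a distance to the solution set, and $\kappa$ a condition number. The lower bounds hold for all large even $m$.

\begin{itemize}
\item \textbf{An Exponential Threshold for Exact Convergence:} On smooth problems, the FIFO cutting-plane method needs memory $e^{\Theta(\kappa)}$ to converge from every initial bundle. For $C\kappa\ln(2\kappa)\le m\le e^{c\kappa}$ it can be bistable: a cold start converges linearly, while an open set of warm starts cycles forever.
\item \textbf{Sharp Error Floors:} On Lipschitz problems, the worst-case floor is $\Theta(G^2/(\mu\ln m))$ for the cutting-plane method. It is $\Theta(GD/\sqrt{\ln m})$ for the proximal bundle method when $D\ge mG/\mu$.
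\item \textbf{A Substitute for Monotonicity:} All upper bounds with arbitrary starts follow from one inequality for the jumps of the model minimizer. It allows adversarial cuts and adversarial evictions, and it also bounds the fluctuations of Q-MINO's direction.
\item \textbf{Robust Low-Dimensional Cycles:} The hard objectives are differentiable at every query and live in dimension $d=O(\ln^5m)$. Thus FIFO can fail with $e^{\Omega(d^{1/5})}$ cuts, although $d+1$ well-chosen cuts determine the model minimizer.
\end{itemize}

\section{Temporal Bundle Methods}

Let $f:\R^d\to\R$ be convex, and let $r:\R^d\to\R\cup\{+\infty\}$ be proper, closed and $\mu$-strongly convex. Write $F=f+r$, with minimizer $y^*$ and minimum $F^*$.

\subsection{Bundle Maintenance}

A cut is an affine function $\ell_j$ with slope $g_j$. The initial bundle $\mathcal B_0$ is a finite set of nonpositive indices containing $0$. For $k\ge1$, the bundle satisfies $k\in\mathcal B_k\subseteq\mathcal B_{k-1}\cup\{k\}$.

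\begin{definition}[Retention]
An eviction rule has \textbf{retention} $m\ge2$ if $j\in\mathcal B_k$ whenever $0\le j\le k<j+m$.
\end{definition}

Such a rule may otherwise be adaptive or adversarial. FIFO is the rule that keeps only the $m$ most recent cuts. We call $\mathcal B_0=\{0\}$ a \textit{cold start} and any other initial bundle a \textit{warm start}.

\subsection{Model Subproblem \& Minimal-Norm Dual}

At time $k$, define
\begin{equation}
y_k=\argmin_y\Big\{r(y)+\max_{j\in\mathcal B_k}\ell_j(y)\Big\},\qquad t_k=\max_{j\in\mathcal B_k}\ell_j(y_k),\qquad \Phi_k=r(y_k)+t_k .
\end{equation}
A cut in $\mathcal B_k$ is \textit{active} if $\ell_j(y_k)=t_k$. By optimality, there is a probability vector $\alpha^k$ on the active cuts, called an \textit{optimal weight vector}, such that
\begin{equation}\label{eq:kkt}
-a_k\in\partial r(y_k),\qquad\text{where } a_k=\textstyle\sum_j\alpha^k_jg_j .
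\end{equation}
For $r=\frac12\|\cdot\|^2$, these weights solve the dual problem
\begin{equation}\label{eq:dual}
\min_{\alpha\ge0,\ \sum_j\alpha_j=1}\ \tfrac12\Big\|\sum_j\alpha_jg_j\Big\|^2-\sum_j\alpha_j\ell_j(0).
\end{equation}
Q-MINO solves a version of \eqref{eq:dual} over its last $m$ averaged gradients $\bar g_j$. It replaces $-\ell_j(0)$ by a drift penalty $\lambda\delta_{j,k}\ge0$, and it constrains its direction $d_k=\sum_j\alpha_j\bar g_j$ by $\ip{d_k}{\bar g_k}\ge\rho\|\bar g_k\|^2$, with $\rho\in[0,1]$. The solver takes $T_{\rm FW}\ge1$ Frank--Wolfe steps of size $2/(t+2)$ from a feasible point.

\subsection{Cutting-Plane \& Proximal Bundle Iterations}

The \textit{cutting-plane method} (CP) minimizes $F$ for a fixed $r$. The \textit{proximal bundle method} (PB) minimizes $f$, using $r=\frac\mu2\|\cdot-x\|^2$ with a moving center $x$. In a cold start of PB, $\ell_0$ linearizes $f$ at the first center $x_0$.

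\begin{algorithm}[ht]
\caption{CP and PB with retention $m$}
\begin{algorithmic}[1]
\Require Initial cuts $\ell_j\le f$ for $j\in\mathcal B_0$; for PB, a center $x\gets x_0$ and $\vartheta\in(0,1)$
\For{$k=0,1,\ldots$}
\State Compute $y_k$ and $t_k$
\State Query $g_{k+1}\in\partial f(y_k)$ and set $\ell_{k+1}\gets f(y_k)+\ip{g_{k+1}}{\cdot-y_k}$
\State (PB only) \textbf{if} $f(x)-f(y_k)\ge\vartheta\,(f(x)-t_k)$ \textbf{then} $x\gets y_k$ \Comment{Serious step}
\State Insert cut $k+1$ and apply the eviction rule
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}

\subsection{Assumptions \& Mathematical Preliminaries}

Norms are Euclidean. The symbols $c$, $C$, $O(\cdot)$ and $\asymp$ refer to positive absolute constants. Throughout this section the eviction rule has retention $m$. We consider two classes of objectives:
\begin{itemize}
\item \textbf{Lipschitz Objectives:} $f$ is convex and $G$-Lipschitz.
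\item \textbf{Smooth Objectives:} $f$ is convex with $L$-Lipschitz gradient, and $\kappa=L/\mu\ge1$.
\end{itemize}
For PB we also assume that every point with $f\le f(x_0)$ lies within distance $D$ of a minimizer of $f$.

\subsection{Theoretical/Convergence Results}

Within $m$ steps, the cuts present at the outset can only disappear, and later cuts can only accumulate. Splitting the optimal weights between these two groups produces a sequence of the following kind.

\begin{lemma}[Logarithmic Regularity]\label{lem:log}
Let $n\ge2$, and let $Y_1,\dots,Y_n,S_1,\dots,S_n$ be vectors of norm at most $R$ such that
\[
\|Y_l-Y_k\|^2\le\ip{S_k+S_l}{Y_l-Y_k}\qquad\text{for all }k<l.
\]
Then $\sum_{k=1}^{n-1}\|Y_{k+1}-Y_k\|^2\le338R^2n/\ln^2n$.
\end{lemma}

The logarithm has the same source as in Hilbert's inequality and the theory of triangular truncation [\cite{KP70}]: the kernel $1/j$ has logarithmic mass, while its odd extension is a bounded operator.

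\begin{lemma}[Jump Inequality]\label{lem:jump}
Let the cuts be arbitrary affine functions, and let $0\le k_0<\dots<k_N\le k_0+m$ with $N\ge1$. Suppose that, at these times, $\sum_j\alpha_j^k\|g_j\|\le G$ and the values $\Phi_k$ lie in an interval of length $\frac52G^2/\mu$. Then
\[
\frac1N\sum_{i=1}^N\Big(G^2\|y_{k_i}-y_{k_{i-1}}\|^2+(t_{k_i}-t_{k_{i-1}})^2\Big)\le\Big(\frac{390\,G^2}{\mu\ln(N+1)}\Big)^2 .
\]
\end{lemma}

The bound depends on the number of selected times and not on their spacing. This lets us apply it separately at each scale of the optimality gap, which yields exact convergence in the smooth case.

\begin{theorem}[Linear Convergence on Smooth Objectives]\label{thm:smooth}
Run CP on a smooth objective and put $\Gamma_k=F^*-\Phi_k$. Then $\frac\mu2\|y_k-y^*\|^2\le\Gamma_k$. Let
\[
n_0=\lfloor(\kappa+1)\ln(18\kappa^2)\rfloor+1,\qquad N_0=\lceil e^{552\kappa}\log_2(72\kappa^4)\rceil .
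\]
The contraction $\Gamma_{k+1}\le\frac{\kappa}{\kappa+1}\Gamma_k$ holds in each of the following cases.
\begin{enumerate}
\item \textbf{Arbitrary Start:} for all $k\ge N_0$, if $m\ge N_0+n_0$.
\item \textbf{Cold Start:} for all $k\ge0$, if $m>n_0$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Error Floors on Lipschitz Objectives]\label{thm:lip}
For a Lipschitz objective and any initial bundle, the following hold.
\begin{enumerate}
\item \textbf{Cutting-Plane Method:} For every $k_0\ge1$,
\[
\Big(\frac1m\sum_{k=k_0}^{k_0+m-1}\big(F(y_k)-\Phi_k\big)^2\Big)^{1/2}\le\frac{552\,G^2}{\mu\ln m},\qquad\text{where }\Phi_k\le F^*\le F(y_k).
\]
\item \textbf{Proximal Bundle Method:} If $D\ge G/\mu$, then after finitely many steps the center satisfies
\[
f(x)-\min f\le\frac{34\,GD}{\sqrt{(1-\vartheta)\ln m}} .
\]
\end{enumerate}
\end{theorem}

Lemma \ref{lem:jump} does not require the cuts to come from a convex function. It therefore applies to Q-MINO with any loss, quantizer and mini-batch noise.

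\begin{corollary}[Stability of Q-MINO]\label{cor:qmino}
If $\|\bar g_k\|\le G$ and $\delta_{j,k}\le\bar\delta$ along a run of Q-MINO, then for every $k_0\ge0$,
\[
\Big(\frac1m\sum_{k=k_0}^{k_0+m-1}\|d_{k+1}-d_k\|^2\Big)^{1/2}\le\frac{390\,G}{\ln m}+2\Big(\rho G^2+2\lambda\bar\delta+\frac{16G^2}{T_{\rm FW}+2}\Big)^{1/2}.
\]
\end{corollary}

\section{Worst-Case Constructions}

\subsection{Stationary \& Locked Cycles}

We build a cycle on roots of unity and then fit a convex function to it. \citet{GTD23} used this general strategy for the heavy-ball method. Here the cycle must lose an essential cut in every round, and the incoming cut must be the highest of all cuts at the query point.

\begin{lemma}[Stationary Cycle]\label{lem:cycle}
Let $n$ be large and $\Lambda=\lceil\log_2n\rceil$. There is a $2n$-periodic sequence of unit vectors $\xi_k$, with $\ip{\xi_i}{\xi_j}$ depending only on $|i-j|$, for which the minimal-norm point $\zeta_k$ of $\conv\{\xi_{k-n+2},\dots,\xi_k\}$ satisfies:
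\begin{enumerate}
\item $\|\zeta_k\|\asymp1/\Lambda$, and $\|\zeta_k-\zeta_l\|\asymp1/\Lambda$ if $k\not\equiv l\pmod{2n}$;
\item $-\ip{\zeta_k}{\xi_j}\asymp1/\Lambda$ if $j\equiv k+1\pmod n$, and $|\ip{\zeta_k}{\xi_j}|\le\|\zeta_k\|^2$ otherwise;
\item $\zeta_k=\sum_j\bar\alpha_j\xi_{k+1-j}$ for a probability vector $\bar\alpha$ on $\{1,\dots,n-1\}$ with $\sum_{j\in\Z}|\bar\alpha_{j+1}-\bar\alpha_j|=O(1/\Lambda)$.
\end{enumerate}
\end{lemma}

Item 1 shows that the term $G/\ln m$ in Corollary \ref{cor:qmino} cannot be improved for general gradient sequences. The cycle has a defect, however. Time reversal forces a tie between the incoming cut and the one just evicted, so the maximum of the cuts has a kink at every query. We remove the tie by interleaving auxiliary cuts, each active for a single step.

\begin{lemma}[Locked Cycle]\label{lem:lock}
There are absolute constants $c>0$ and $G_0\ge1$ with the following property. For every large even $m$, there is a $(2m+4)$-periodic sequence of $G_0$-Lipschitz affine functions $h_j$ on $\R^d$, with $d=O(\ln^5m)$, such that the points
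\[
p_j=\argmin_p\Big\{\tfrac12\|p\|^2+\max_{j-m<i\le j}h_i(p)\Big\}
\]
satisfy, with $\nu=c/\ln m$:
\begin{enumerate}
\item $h_{j+1}(p_j)\ge\nu+\max\{0,h_i(p_j)\}$ whenever $i\not\equiv j+1\pmod{2m+4}$;
\item $h_i(0)=0$ for even $i$, and $h_i(0)\le0$ for odd $i$;
\item every $h_i$ with $i$ odd and $j-m<i<j$ is inactive in the problem defining $p_j$.
\end{enumerate}
\end{lemma}

\subsection{Matching Lower Bounds}

\begin{theorem}[Failure of FIFO Eviction]\label{thm:lower}
Let $m$ be large and even, let $\mu,G>0$, and use FIFO eviction. For CP, take $r=\frac\mu2\|\cdot\|^2$. Each of the following occurs for a convex $f$ in dimension $O(\ln^5m)$ that is differentiable at every query point.
\begin{enumerate}
\item \textbf{Smooth Objectives:} Given any $\kappa\ge C\ln m$, $f$ is $\kappa\mu$-smooth, and there is a nonempty open set of $m$-tuples of points such that CP, started from the linearizations at these points, follows a nonconstant periodic orbit.
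\item \textbf{Cutting-Plane Method:} $f$ is $G$-Lipschitz, and from a warm start $F(y_k)-F^*\ge cG^2/(\mu\ln m)$ for all $k$.
\item \textbf{Proximal Bundle Method:} Given any $D\ge mG/\mu$ and $\vartheta\in(0,1)$, $f$ is $G$-Lipschitz and satisfies the distance assumption, and from a cold start every center and every query point satisfies $f-\min f\ge cGD/\sqrt{\ln m}$.
\end{enumerate}
\end{theorem}

\section{Discussion}

A long window can replace aggregation in every dimension, but in the worst case the window must be exponentially long.

\subsection{Practical Guidelines}
\begin{itemize}
\item \textbf{Keep an Aggregate:} The aggregate and the newest cut alone give the contraction of Theorem \ref{thm:smooth} at every step; see \eqref{eq:contract}. Two cuts then guarantee what FIFO needs $e^{\Theta(\kappa)}$ cuts to guarantee.
\item \textbf{Discard Inherited Bundles:} For CP on a smooth objective with $m>n_0$, a single cold restart rules out cycling permanently.
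\end{itemize}

\subsection{Limitations}
\begin{itemize}
\item \textbf{Constants:} The bounds match only up to large absolute constants, which sit in the exponent for the smooth threshold. They say nothing quantitative about small windows such as $m\le16$.
\item \textbf{Scope:} The lower bounds assume even $m$ and a fixed proximal parameter. Corollary \ref{cor:qmino} concerns the update direction and does not bound the quantized loss. We report no numerical experiments.
\end{itemize}

\subsection{Future Work}
It remains to find the leading constants and the least dimension in which the logarithmic floors appear. We also do not know whether standard rules for adapting $\mu$ avoid the exponential memory requirement.

\begin{thebibliography}{99}
\bibitem[Bengio et al.(2013)]{BLC13} Y. Bengio, N. L\'eonard, and A. Courville. Estimating or propagating gradients through stochastic neurons for conditional computation. arXiv:1308.3432, 2013.
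\bibitem[Birge et al.(2023)]{BLZ23} J. R. Birge, H. Lu, and B. Zhou. On the convergence of L-shaped algorithms for two-stage stochastic programming. arXiv:2309.01244, 2023.
\bibitem[Dekel et al.(2008)]{DSS08} O. Dekel, S. Shalev-Shwartz, and Y. Singer. The Forgetron: a kernel-based Perceptron on a budget. \emph{SIAM J. Comput.}, 37, 2008.
\bibitem[D\'iaz \& Grimmer(2023)]{DG23} M. D\'iaz and B. Grimmer. Optimal convergence rates for the proximal bundle method. \emph{SIAM J. Optim.}, 33, 2023.
\bibitem[Goujaud et al.(2023)]{GTD23} B. Goujaud, A. Taylor, and A. Dieuleveut. Provable non-accelerations of the heavy-ball method. arXiv:2307.11291, 2023.
\bibitem[Jaggi(2013)]{Jag13} M. Jaggi. Revisiting Frank--Wolfe: projection-free sparse convex optimization. \emph{ICML}, 2013.
\bibitem[Johnson \& Lindenstrauss(1984)]{JL84} W. B. Johnson and J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. \emph{Contemp. Math.}, 26, 1984.
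\bibitem[Kelley(1960)]{Kel60} J. E. Kelley. The cutting-plane method for solving convex programs. \emph{J. SIAM}, 8, 1960.
\bibitem[Kiwiel(1983)]{Kiw83} K. C. Kiwiel. An aggregate subgradient method for nonsmooth convex minimization. \emph{Math. Program.}, 27, 1983.
\bibitem[Kwapie\'n \& Pe{\l}czy\'nski(1970)]{KP70} S. Kwapie\'n and A. Pe{\l}czy\'nski. The main triangle projection in matrix spaces and its applications. \emph{Studia Math.}, 34, 1970.
\bibitem[Lemar\'echal(1975)]{Lem75} C. Lemar\'echal. An extension of Davidon methods to non differentiable problems. \emph{Math. Program. Study}, 3, 1975.
\bibitem[Li(2026)]{Li26} D. Li. Q-MINO: a minimal-norm method for quantization-aware training. arXiv:2610.00738, 2026.
\bibitem[Nagel et al.(2022)]{Nag22} M. Nagel, M. Fournarakis, Y. Bondarenko, and T. Blankevoort. Overcoming oscillations in quantization-aware training. \emph{ICML}, 2022.
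\bibitem[Nesterov \& Florea(2022)]{NF22} Yu. Nesterov and M. I. Florea. Gradient methods with memory. \emph{Optim. Methods Softw.}, 37, 2022.
\bibitem[Parshakova et al.(2022)]{PZB22} T. Parshakova, F. Zhang, and S. Boyd. Implementation of an oracle-structured bundle method for distributed optimization. arXiv:2211.01418, 2022.
\bibitem[Schneider \& Vodrahalli(2024)]{SV24} J. Schneider and K. Vodrahalli. Online learning with bounded recall. \emph{ICML}, 2024.
\bibitem[Sugishita et al.(2021)]{SGM21} N. Sugishita, A. Grothey, and K. McKinnon. Incremental cutting-plane method and its application. arXiv:2110.12533, 2021.
\bibitem[Wolfe(1975)]{Wol75} P. Wolfe. A method of conjugate subgradients for minimizing nondifferentiable functions. \emph{Math. Program. Study}, 3, 1975.
\bibitem[Zhou et al.(2018)]{ZGU18} S. Zhou, S. Gupta, and M. Udell. Limited memory Kelley's method converges for composite convex and submodular objectives. \emph{NeurIPS}, 2018.
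\end{thebibliography}

\appendix
\section{Proofs of Theoretical/Convergence Results}

\begin{proof}
\textbf{Lemma \ref{lem:log} (Logarithmic Regularity):} Scale so that $R=1$, and extend both sequences by zero to $\Z$. Fix $j\ge0$. At most $2j$ pairs $(k,k+j)$ have exactly one index in $\{1,\dots,n\}$, and for these the hypothesis fails by at most $2$. When we sum over $k\in\Z$, the terms $\ip{S_k}{Y_k}$ cancel, leaving
\[
\sum_k\|Y_{k+j}-Y_k\|^2\le\sum_k\ip{S_k}{Y_{k+j}-Y_{k-j}}+4j .
\]
Let $\hat Y(\omega)=\sum_kY_ke^{-\ii k\omega}$, and define $\hat S$ likewise. Integrals without limits are averages over $\omega\in(-\pi,\pi)$. By Parseval's identity,
\begin{equation}\label{eq:parseval}
\int(1-\cos j\omega)\|\hat Y\|^2\le\int\sin(j\omega)\operatorname{Re}\ip{\hat S}{\ii\hat Y}+2j .
\end{equation}

\textit{Averaging over lags.} For $s\ge1$, the function $(1+z)/((s+1)-(s-1)z)$ generates a probability distribution on $j\ge0$ with mean $s/2$. At $z=e^{\ii\omega}$ it equals $1/(1-\ii s\tau)$, where $\tau=\tan(\omega/2)$. Put $\psi=\arctan(s|\tau|)$. Averaging \eqref{eq:parseval} over this distribution gives
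\[
\int\sin^2\psi\,\|\hat Y\|^2\le\int\sin\psi\cos\psi\,\|\hat S\|\|\hat Y\|+s .
\]
Let $T=\ln n$ and $s=ne^{-u}$. Multiply by $u$ and integrate over $u\in[0,T]$ to obtain
\begin{equation}\label{eq:AB}
\int A\|\hat Y\|^2\le\int B\|\hat S\|\|\hat Y\|+n,\qquad A=\int_0^Tu\sin^2\psi\,du,\quad B=\int_0^Tu\sin\psi\cos\psi\,du .
\end{equation}

\textit{Comparing the multipliers.} We claim that $B^2\le4\pi^2A$. Let $b(u)=\min\{1,s|\tau|\}$, so that $\psi\le\frac\pi2b$ and $\sin^2\psi\ge b^2/2$. Since $\partial_u\psi=-\sin\psi\cos\psi$, integration by parts gives $B\le\int_0^T\psi\,du$. It therefore suffices to show that $(\int_0^Tb\,du)^2\le8\int_0^Tub^2\,du$.

This inequality is homogeneous in $b$, so we may assume $b(u)=\min\{1,e^{v-u}\}$ with $v\in[0,T]$. Put $q=1-e^{v-T}$. Then $\int_0^Tb\,du=v+q$. The substitution $x=1-e^{v-u}\le u$ on $[v,T]$ gives
\[
\int_0^Tub^2\,du\ge\frac{v^2}2+\int_0^qx(1-x)\,dx\ge\frac{v^2}2+\frac{q^2}6\ge\frac{(v+q)^2}8,
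\]
which proves the claim.

\textit{Conclusion.} Let $Z^2=\int A\|\hat Y\|^2$. Since $\int\|\hat S\|^2\le n$, Cauchy--Schwarz turns \eqref{eq:AB} into $Z^2\le2\pi Z\sqrt n+n$. Hence $Z\le6.5\sqrt n$. As $s\ge1$, we have $\psi\ge|\omega|/2$ and $A\ge\frac12T^2\sin^2(\omega/2)$. Thus
\[
\sum_k\|Y_{k+1}-Y_k\|^2=\int4\sin^2(\omega/2)\|\hat Y\|^2\le\frac{8Z^2}{T^2}\le\frac{338n}{\ln^2n}.\qedhere
\]
\end{proof}

\begin{proof}
\textbf{Lemma \ref{lem:jump} (Jump Inequality):} Rescale so that $G=\mu=1$. Add a constant to $r$ so that $\Phi_k\in[1,\frac72]$ at the selected times. For these times define
\[
Y_k=(y_k,t_k),\qquad U_k=\Phi_k\sum_{j\le k_0}\alpha_j^k(g_j,-1),\qquad V_k=\Phi_k\sum_{j>k_0}\alpha_j^k(g_j,-1).
\]
Fix selected times $k<l$ and write $\Delta=Y_l-Y_k$. If cut $j$ is active at time $k$ and belongs to $\mathcal B_l$, then $t_k+\ip{g_j}{y_l-y_k}\le t_l$, that is, $\ip{(g_j,-1)}\Delta\le0$. By retention, this applies to every active $j>k_0$. Conversely, every $j\le k_0$ in $\mathcal B_l$ belongs to $\mathcal B_k$, so the same argument applies with $k$ and $l$ exchanged. Hence
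\begin{equation}\label{eq:signs}
\ip{V_k}\Delta\le0\le\ip{U_l}\Delta .
\end{equation}
By \eqref{eq:kkt} and strong convexity,
\[
\ip{(a_k,-1)}\Delta\ge\Phi_k-\Phi_l+\tfrac12\|y_l-y_k\|^2 .
\]
Multiply this by $\Phi_k\ge1$, and add the corresponding inequality with $k$ and $l$ exchanged:
\begin{equation}\label{eq:mono}
\ip{U_k+V_k-U_l-V_l}\Delta\ge(\Phi_l-\Phi_k)^2+\|y_l-y_k\|^2 .
\end{equation}
Since $\|a_k\|,\|a_l\|\le1$, we have $\|y_l-y_k\|\le2$ and $|r(y_l)-r(y_k)|\le\|y_l-y_k\|$. Thus $|t_l-t_k|\le|\Phi_l-\Phi_k|+\|y_l-y_k\|$. It follows that $\|\Delta\|\le5$ and that the right side of \eqref{eq:mono} is at least $\|\Delta\|^2/3$.

By \eqref{eq:signs}, we may add $2\ip{U_l-V_k}\Delta\ge0$ to the left side of \eqref{eq:mono}. With $S_k=3(U_k-V_k)$, this gives
\[
\|Y_l-Y_k\|^2\le\ip{S_k+S_l}{Y_l-Y_k},\qquad\|S_k\|\le3\cdot\tfrac72\cdot\sqrt2<15 .
\]
Apply Lemma \ref{lem:log} to the vectors $Y_{k_i}-Y_{k_0}$, with $R=15$ and $n=N+1\le2N$. The result follows because $2\cdot338\cdot15^2=390^2$.
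\end{proof}

\begin{proof}
\textbf{Theorem \ref{thm:smooth} (Linear Convergence on Smooth Objectives):} Normalize so that $\mu=1$, $y^*=0$ and $F^*=0$. Subtract the tangent plane of $f$ at $0$ from $f$ and from all cuts, and add it to $r$. The iterates do not change, and now
\[
0\le f(y)\le\tfrac\kappa2\|y\|^2,\qquad r(0)=0,\qquad r(y)\ge\tfrac12\|y\|^2 .
\]
Let $\varepsilon_j=-\ell_j(0)$. Evaluating $\ell_j\le f$ at $g_j/\kappa$ gives $\|g_j\|^2\le2\kappa\varepsilon_j$. Strong convexity and smoothness give, for all $y$,
\begin{align}
r(y)+\textstyle\sum_j\alpha_j^k\ell_j(y)&\ge-\Gamma_k+\tfrac12\|y-y_k\|^2,\label{eq:agg}\\
r(y)+\ell_{k+1}(y)&\ge F(y)-\tfrac\kappa2\|y-y_k\|^2\ge-\tfrac\kappa2\|y-y_k\|^2.\label{eq:new}
\end{align}
Call step $k$ \textit{safe} if all cuts active at time $k$ belong to $\mathcal B_{k+1}$. For a safe step, the standard aggregation argument applies. Averaging \eqref{eq:agg} and \eqref{eq:new} with weights $\frac\kappa{\kappa+1}$ and $\frac1{\kappa+1}$ gives
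\begin{equation}\label{eq:contract}
\Gamma_{k+1}\le\tfrac\kappa{\kappa+1}\Gamma_k .
\end{equation}

\textit{Active cuts have the scale of the gap.} At $y=0$, \eqref{eq:agg} reads $\sum_j\alpha_j^k\varepsilon_j+\frac12\|y_k\|^2\le\Gamma_k$. Together with \eqref{eq:new} at $y=0$, this implies
\begin{equation}\label{eq:scale}
\|y_k\|^2\le2\Gamma_k,\qquad\textstyle\sum_j\alpha_j^k\|g_j\|\le\sqrt{2\kappa\Gamma_k},\qquad\varepsilon_{k+1}\le\kappa\Gamma_k .
\end{equation}
Minimizing $\frac12\|y\|^2+\ell_j(y)$ shows that
\begin{equation}\label{eq:single}
\Gamma_k\le\varepsilon_j+\tfrac12\|g_j\|^2\le2\kappa\varepsilon_j\qquad\text{for all }j\in\mathcal B_k .
\end{equation}
In particular, once $\Gamma_k=0$ it remains zero, so we need only consider times with $\Gamma_k>0$.

By \eqref{eq:kkt} and \eqref{eq:scale}, $r(y_k)\le-\ip{a_k}{y_k}\le2\sqrt\kappa\,\Gamma_k$. An active cut therefore satisfies
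\[
\varepsilon_j=\ip{g_j}{y_k}+\Gamma_k+r(y_k)\le2\sqrt{\kappa\varepsilon_j\Gamma_k}+(1+2\sqrt\kappa)\Gamma_k .
\]
Solving this quadratic inequality gives $\varepsilon_j\le(1+2\sqrt\kappa)^2\Gamma_k\le9\kappa\Gamma_k$. If such a cut has index $j\le p$, where $0\le p\le k$, then it belongs to $\mathcal B_p$, and \eqref{eq:single} gives $\Gamma_p\le18\kappa^2\Gamma_k$. Cuts with index greater than $p$ survive until time $p+m$. We conclude:
\begin{equation}\label{eq:safe}
\text{if }0\le p\le k<p+m\text{ and }\Gamma_k<\Gamma_p/(18\kappa^2),\text{ then step $k$ is safe.}
\end{equation}

\textit{Safety persists.} By \eqref{eq:contract}, $n_0$ consecutive safe steps reduce the gap by a factor greater than $18\kappa^2$. If $m>n_0$, then \eqref{eq:safe} with $p=k-n_0$ shows inductively that all later steps are safe. In a cold start, the first $m-1$ steps delete nothing. This proves part 2.

\textit{The transient is bounded.} Fix $\Gamma>0$, and suppose that $N+1\ge2$ times in $[0,m]$ have $\Gamma_k\in(\Gamma/2,\Gamma]$. For two such times $k<l$, cut $k+1$ belongs to $\mathcal B_l$. So \eqref{eq:new} at $y=y_l$ gives $\|y_l-y_k\|^2\ge2\Gamma_l/\kappa>\Gamma/\kappa$. By \eqref{eq:scale}, Lemma \ref{lem:jump} applies with $G^2=2\kappa\Gamma$, and
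\[
\frac\Gamma\kappa\le\frac{390^2\cdot2\kappa\Gamma}{\ln^2(N+1)},\qquad\text{so}\qquad N+1\le e^{552\kappa}.
\]
Applying \eqref{eq:scale} and \eqref{eq:single} to cut $1$ gives $\Gamma_k\le2\kappa^2\Gamma_0$ for all $k\le m$. The interval $[\Gamma_0/(18\kappa^2),2\kappa^2\Gamma_0]$ is covered by at most $\log_2(72\kappa^4)$ intervals of the form $(\Gamma/2,\Gamma]$. Hence some $k_1\le N_0$ has $\Gamma_{k_1}<\Gamma_0/(18\kappa^2)$. Since $m\ge N_0+n_0$, \eqref{eq:safe} with $p=0$ and \eqref{eq:contract} show that steps $k_1,\dots,k_1+n_0-1$ are safe. All later steps are then safe, which proves part 1.
\end{proof}

\begin{proof}
\textbf{Theorem \ref{thm:lip} (Error Floors on Lipschitz Objectives):} Every affine minorant of $f$ has slope of norm at most $G$. Let $y^\circ$ minimize $r$. By \eqref{eq:kkt}, $\|y_k-y^\circ\|\le G/\mu$ for all $k$. For $k\ge1$, cut $k$ is exact at $y_{k-1}$, so $\ell_k(y^\circ)\ge f(y^\circ)-2G^2/\mu$. Therefore
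\[
F(y^\circ)\ge\Phi_k\ge\min(r+\ell_k)\ge r(y^\circ)+\ell_k(y^\circ)-\frac{G^2}{2\mu}\ge F(y^\circ)-\frac{5G^2}{2\mu}.
\]
Lemma \ref{lem:jump} thus applies to the times $k_0,\dots,k_0+m$. Moreover,
\[
F(y_k)-\Phi_k=\ell_{k+1}(y_k)-t_k\le G\|y_{k+1}-y_k\|+t_{k+1}-t_k .
\]
Part 1 follows because $390\sqrt2<552$.

For part 2, let $\Delta(x)=f(x)-\min_y\{f(y)+\frac\mu2\|y-x\|^2\}$ and $\Delta_0=552G^2/((1-\vartheta)\mu\ln m)$. At every step, $f(x)-t_k\ge\Delta(x)$. Suppose that $\Delta(x)>\Delta_0$. While the center stays at $x$, PB is an instance of CP. By part 1, it cannot stay there forever without reaching a step with
\[
f(y_k)-t_k\le(1-\vartheta)\Delta_0\le(1-\vartheta)(f(x)-t_k),
\]
and such a step is serious. So a serious step occurs, and it lowers $f$ by at least $\vartheta\Delta_0$. As $f$ is bounded below, some center has $\Delta(x)\le\Delta_0$.

For this center put $e=f(x)-\min f\le GD\le\mu D^2$. Moving a fraction $e/(\mu D^2)$ of the way to the nearest minimizer shows that $\Delta(x)\ge e^2/(2\mu D^2)$. Hence $e\le D\sqrt{2\mu\Delta_0}$, which implies the stated bound. Later centers have no larger value.
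\end{proof}

\begin{proof}
\textbf{Corollary \ref{cor:qmino} (Stability of Q-MINO):} Let $d_k^*$ be the minimal-norm point of the convex hull of the stored gradients. With $\ell_j=\ip{\bar g_j}\cdot$ and $r=\frac12\|\cdot\|^2$, we have $y_k=-d_k^*$ and $\Phi_k\in[-G^2/2,0]$. By Lemma \ref{lem:jump}, the root mean square of $\|d_{k+1}^*-d_k^*\|$ is at most $390G/\ln m$.

Since $\ip{d_k^*}{\bar g_k}\ge0$, the direction $(1-\rho)d_k^*+\rho\bar g_k$ satisfies the alignment constraint. Its objective value is at most $\frac12\|d_k^*\|^2+\frac\rho2G^2+\lambda\bar\delta$. After $T\ge1$ steps, Frank--Wolfe has error at most $2C_f/(T+2)$ \citep[Theorem 1]{Jag13}, and here the curvature constant is $C_f\le4G^2$. Thus
\[
\|d_k-d_k^*\|^2\le\|d_k\|^2-\|d_k^*\|^2\le\rho G^2+2\lambda\bar\delta+\frac{16G^2}{T_{\rm FW}+2}.
\]
The triangle inequality completes the proof.
\end{proof}

\begin{proof}
\textbf{Lemma \ref{lem:cycle} (Stationary Cycle):} We prescribe weights $\alpha$ and inner products $\phi$ on $\Z/2n\Z$. We then find a nonnegative spectrum $S$ with $\hat\phi=S\hat\alpha$ and small mean.

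For $0\le q<2n$, put $\omega_q=\pi q/n$, $x_q=2-2\cos\omega_q$ and $\hat\alpha(q)=\sum_j\alpha_je^{-\ii\omega_qj}$. For $b\ge0$ and $0\le j\le n$, define
\[
u_b(j)=\frac{\cosh(b(j-n/2))}{\cosh(bn/2)},\qquad s_b=2\cosh b-2,\qquad z_b=2\sinh b\,\tanh(bn/2).
\]
The value $u_b(j)\in(0,1]$ is nonincreasing in $b$, and
\begin{equation}\label{eq:transforms}
\sum_{j=1}^{n-1}u_b(j)e^{-\ii\omega_qj}=
\begin{cases}
z_b/(x_q+s_b)-1,&q\text{ even},\ b>0,\\
-2\ii\sin\omega_q/(x_q+s_b),&q\text{ odd}.
\end{cases}
\end{equation}
To check this, apply $u\mapsto(2+s_b)u(j)-u(j-1)-u(j+1)$, which has multiplier $x_q+s_b$. On $\{0,\dots,n-1\}$, it sends the $n$-periodic extension of $u_b$ to $z_b\mathbf 1_{\{0\}}$. It sends the antiperiodic extension that vanishes at $0$ to $\mathbf 1_{\{1\}}+\mathbf 1_{\{n-1\}}$.

\textit{The weights.} Let $b_i=2^{-i}/\Lambda$ for $0\le i\le\Lambda$, and let $b_*=4/\Lambda$. We write $u_i,s_i,z_i$ and $u_*,s_*,z_*$ for the corresponding quantities. Let $\chi_0=1/\Lambda$ and $\chi_i=b_i/\Lambda$ for $i\ge1$, so that $P=\sum_i\chi_i\in[1/\Lambda,2/\Lambda]$. Define
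\[
\alpha_j=\sum_{i=0}^\Lambda\chi_i\big(u_i(j)-\tfrac12u_*(j)\big)>0\quad(1\le j\le n-1),
\]
and $\alpha_j=0$ otherwise. Since $z_b/s_b\le\coth(b/2)\le3/b$ for $0<b\le1$, the total mass $A=\sum_j\alpha_j$ is at most $6$.

For $j\le n/2$ we have $\frac12e^{-bj}\le u_b(j)\le2e^{-bj}$. So for $\Lambda\le j\le2\Lambda$ we have $\alpha_j\ge e^{-2}/(4\Lambda)$ and $u_*(j)\le\frac12$. Therefore
\begin{equation}\label{eq:mass}
6\ge A\ge\sum_j\alpha_j(1-u_*(j))\ge c .
\end{equation}
Each $u_b$, restricted to $\{1,\dots,n-1\}$ and extended by zero, has total variation at most $4$. Hence $\bar\alpha=\alpha/A$ has total variation $O(1/\Lambda)$.

\textit{The inner products.} For even $q$, \eqref{eq:transforms} gives $(x_q+s_*)\hat\alpha(q)=R(x_q)$, where
\[
R(x)=\sum_i\chi_i\Big(z_i\frac{x+s_*}{x+s_i}-\frac{z_*+x+s_*}2\Big).
\]
On $[0,\infty)$ we have $R'\le-P/2$. Also $R(0)=s_*A>0$, and $R(s_*)<0$ because $z_*\ge4z_i$. So $R$ has a unique zero $x_*\in(0,s_*)$. Put $M=z_*/(x_*+s_*)$. Since $z_*/s_*=\coth(2/\Lambda)\tanh(2n/\Lambda)$, we have $M\asymp\Lambda$. Define
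\[
\phi(0)=\phi(n)=1-M,\qquad\phi(j)=1,\qquad\phi(n+j)=2u_*(j)-1\qquad(1\le j\le n-1).
\]

\textit{Even frequencies.} Here $(x_q+s_*)\hat\phi(q)=2M(x_*-x_q)$. Thus $\hat\phi(q)=S_q\hat\alpha(q)$ with
\[
0\le S_q=\frac{2M(x_*-x_q)}{R(x_q)}\le\frac{4M}P=O(\Lambda^2),
\]
where we set $S_q=0$ if $x_q=x_*$.

\textit{Odd frequencies.} Here $\hat\phi(q)$ is the transform of $2(1-u_*)$ on $\{1,\dots,n-1\}$. By \eqref{eq:transforms}, $\hat\phi(q)=S_q\hat\alpha(q)$ with
\[
0\le S_q=\frac{\frac2{x_q}-\frac2{x_q+s_*}}{\sum_i\chi_i\big(\frac1{x_q+s_i}-\frac1{2(x_q+s_*)}\big)}\le\frac4{\sum_i\chi_i\frac{x_q}{x_q+s_i}} .
\]
Let $\theta_q=\min\{q,2n-q\}/n\in[1/n,1]$, and take the least $i$ with $b_i\le\theta_q$. Then $\chi_i\ge\theta_q/(2\Lambda)$ and $s_i\le2b_i^2\le4\theta_q^2\le x_q$. Hence $S_q\le16\Lambda/\theta_q$. Summing over both parities gives $\bar S:=\frac1{2n}\sum_qS_q=O(\Lambda^2)$.

\textit{The vectors.} Regard $\mathbb C^{2n}$ as a real Euclidean space, and set
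\[
\xi_k=\Big(\sqrt{S_q/(2n\bar S)}\,e^{\ii\omega_qk}\Big)_q,\qquad\zeta_k=\sum_j\bar\alpha_j\xi_{k+1-j},\qquad E_0=\frac1{A\bar S}\ge\frac c{\Lambda^2}.
\]
Fourier inversion gives $\ip{\zeta_k}{\xi_{k+1-j}}=E_0\phi(j)$ for all $j$. This equals $E_0$ throughout the window. So $\|\zeta_k\|^2=E_0$ and $\zeta_k$ is the minimal-norm point, which proves item 3. Cauchy--Schwarz gives $(M-1)E_0\le\sqrt{E_0}$. Hence $E_0\asymp\Lambda^{-2}$, and item 2 follows.

It remains to bound $\|\zeta_k-\zeta_l\|$ from below. If $l\not\equiv k\pmod n$, then $\ip{\zeta_l-\zeta_k}{\xi_{k+1}}\ge(M-2)E_0\ge c/\Lambda$. Finally, by \eqref{eq:mass},
\[
\|\zeta_{k+n}-\zeta_k\|^2=4E_0\sum_j\bar\alpha_j(1-u_*(j))\ge cE_0 .\qedhere
\]
\end{proof}

\begin{proof}
\textbf{Lemma \ref{lem:lock} (Locked Cycle):} Apply Lemma \ref{lem:cycle} with $n=m/2+1$.

\textit{A direction that favors the incoming cut.} Let $w_k$, for $k\in\Z/2n\Z$, be orthonormal vectors orthogonal to all $\xi_j$. For a small absolute constant $\sigma>0$, put $g_k=\xi_k+\sigma(w_k-w_{k-1})$. Let $d_k$ be the minimal-norm point of $\conv\{g_{k-n+2},\dots,g_k\}$. The vector $w_{k+1}$ is orthogonal to this window. Also $\ip{w_{k+1}}{g_{k+1}}=\sigma$, while $\ip{w_{k+1}}{g_j}\le0$ for $j\not\equiv k+1\pmod{2n}$.

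Using the weights $\bar\alpha$ as a competitor gives $\|d_k\|^2\le\|\zeta_k\|^2+O(\sigma^2/\Lambda^2)$. Since $\ip{d_k}{\zeta_k}\ge\|\zeta_k\|^2$, it follows that
\[
\|d_k-\zeta_k\|=O(\sigma/\Lambda),\qquad\ip{d_k}{g_j}=\ip{\zeta_k}{\xi_j}+O(\sigma/\Lambda).
\]
The products $\ip{g_i}{g_j}$ depend only on $|i-j|$. Hence $E=\|d_k\|^2$ and $v=-\ip{d_k}{g_{k+1}}$ do not depend on $k$. Reflecting the indices about the middle of the window induces an isometry that fixes $d_k$, so $-\ip{d_k}{g_{k+1-n}}=v$ as well. For small $\sigma$ and large $n$, Lemma \ref{lem:cycle} now yields an absolute constant $\epsilon\in(0,\frac1{10})$ such that
\begin{gather*}
v\asymp\sqrt E\asymp1/\Lambda,\qquad E\le v,\qquad-\ip{d_k}{g_j}\le v\ \text{ for all }j,\\
\ip{d_k}{d_l}\le(1-10\epsilon)E\ \text{ for }l\not\equiv k\pmod{2n}.
\end{gather*}

\textit{The cuts.} Put $K=3v/(\epsilon E)$ and $u_k=-d_k-\epsilon\sqrt E\,w_{k+1}$. Define
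\begin{align*}
p_{2k}&=-d_k,&h_{2k}(p)&=\ip{g_k}p,\\
p_{2k+1}&=p_{2k}-\epsilon u_k=-(1-\epsilon)d_k+\epsilon^2\sqrt E\,w_{k+1},&h_{2k+1}(p)&=\ip{d_k}p+K\ip{u_k}{p-p_{2k+1}}.
\end{align*}
These sequences have period $4n=2m+4$, the slopes are $O(1)$, and $\|p_j\|\le\sqrt E$. We have $\ip{u_k}{p_{2k+1}}\ge(1-2\epsilon)E$, which gives item 2.

Let $p\in\{p_{2l},p_{2l+1}\}$ with $l\not\equiv k\pmod{2n}$. Then $\|p+d_l\|\le2\epsilon\sqrt E$, so $\ip{u_k}p\le(1-7\epsilon)E$. Therefore
\begin{equation}\label{eq:inactive}
h_{2k+1}(p)\le E-5K\epsilon E=E-15v\le-E-13v .
\end{equation}
At the two remaining points,
\[
h_{2k+1}(p_{2k})=-E+K\epsilon\|u_k\|^2\ge2v,\qquad h_{2k+1}(p_{2k+1})=-(1-\epsilon)E .
\]
At $p_{2k}$, every even cut has value at most $v$. At $p_{2k+1}$, the cut $h_{2k+2}$ has value $(1-\epsilon)v+\epsilon^2\sigma\sqrt E$, and every other even cut has value at most $(1-\epsilon)v$. So item 1 holds with a margin of order $1/\Lambda$.

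\textit{Optimality.} The windows ending at $2k$ and at $2k+1$ contain the same even cuts, with slopes $g_{k-n+2},\dots,g_k$. At $p_{2k}$ their maximum is $-E$, and $d_k$ is a convex combination of the slopes that attain it. The odd cuts in the window are inactive by \eqref{eq:inactive}. So $p_{2k}$ is the minimizer at time $2k$.

At $p_{2k+1}$, the values of these even cuts are multiplied by $1-\epsilon$. The same cuts attain the maximum $-(1-\epsilon)E$, as does $h_{2k+1}$. The other odd cuts are again inactive. Since $\epsilon/K\in(0,1)$ and
\[
\Big(1-\frac\epsilon K\Big)d_k+\frac\epsilon K(d_k+Ku_k)=-p_{2k+1},
\]
the point $p_{2k+1}$ is the minimizer at time $2k+1$. This also proves item 3, with margin $13v$.

\textit{Reducing the dimension.} For $N$ vectors of norm $O(1)$ and $0<\tau<1$, there is a linear map into dimension $O(\tau^{-2}\ln N)$ that changes all their inner products by at most $\tau$ [\cite{JL84}]. Apply it to the $4n$ slopes and keep the values $h_i(0)$.

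Let $\tilde\alpha$ solve the new dual problem \eqref{eq:dual} at time $j$. It is $\tau$-optimal for the old one, so $\|\sum_i\tilde\alpha_i\nabla h_i+p_j\|^2\le2\tau$ in the old space. Consequently each number $h_i(p_j)$ changes by $O(\sqrt\tau)$ when both the cuts and the minimizers are replaced. Taking $\tau$ to be a small multiple of $\Lambda^{-2}$ preserves half of each margin, and it gives dimension $O(\Lambda^5)$.
\end{proof}

\begin{proof}
\textbf{Theorem \ref{thm:lower} (Failure of FIFO Eviction):} We work with $\mu=1$ and an absolute Lipschitz constant. The general case follows on replacing $f$ by $\mu s^2f(\cdot/s)$ for a suitable $s>0$, which multiplies all iterates by $s$. Take $h_j$, $p_j$ and $\nu$ from Lemma \ref{lem:lock}. Items 1--3 below refer to that lemma.

\textit{Part 1.} Let $f$ be the Moreau envelope
\[
f(y)=\min_z\Big\{\max_i\Big(h_i(z)+\frac{\|\nabla h_i\|^2}{2\kappa}\Big)+\frac\kappa2\|y-z\|^2\Big\},
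\]
which is convex and $\kappa$-smooth. Suppose that $\kappa\ge10G_0^2/\nu$ and $\|y-p_j\|<\nu/(4G_0)$. By item 1, the inner maximum at $z=y-\nabla h_{j+1}/\kappa$ is attained only at $i\equiv j+1$. This $z$ is therefore the minimizer, and $f(y)=h_{j+1}(y)$.

So any $m$ points within $\nu/(4G_0)$ of $p_{-m},\dots,p_{-1}$, respectively, generate the cuts $h_{-m+1},\dots,h_0$. By induction, $y_k=p_k$ for all $k\ge0$. Consecutive points are distinct by item 1.

\textit{Part 2.} Let $H=\max\{0,\max_ih_i\}$ and take $f=H$. By item 2, $F^*=F(0)=0$. From the same initial cuts, $y_k=p_k$ and $F(y_k)\ge\nu$ for all $k$. The function $H$ is affine near each $p_k$.

\textit{Part 3.} Let $\gamma=\sqrt\nu/2$. First consider $f(a,p)=\gamma a+H(p)$, with $a\in\R$ and $x_0=(0,0)$. Define the start-up cuts
\[
\ell_0=\gamma a,\qquad\ell_i=\gamma a+h_{2\lceil i/2\rceil}(p)\quad(1\le i\le m).
\]
By item 2, all of them are exact on the line $p=0$. Let the oracle return $\ell_i$ at $(-i\gamma,0)$. While $\ell_0$ is stored, the trial point is $x-(\gamma,0)$. The model is exact there, so the step is serious. At time $m$, the center is $(-m\gamma,0)$ and the bundle is $\{\ell_1,\dots,\ell_m\}$.

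We claim that for all $k\ge m$ the center is unchanged and $y_k=(-(m+1)\gamma,p_k)$. Inductively, the bundle at time $k$ consists of the cuts $\gamma a+h_i$ with $k-m<i\le k$, except that each odd $i<m$ is replaced by a second copy of cut $i+1$. By item 3, this replacement does not change the minimizer. By item 1, the next cut is $\gamma a+h_{k+1}$ and $f(y_k)-f(x)\ge\nu-\gamma^2>0$. So the step is not serious, which proves the claim.

Next we remove the ties in the start-up phase. Put $s=-a/\gamma$ and
\[
\tau_i(a)=\sum_{q=1}^i\eta_q\big(s-q+\tfrac12\big),\qquad0<\eta_1<\dots<\eta_{m+1}.
\]
Redefine $f$ as the maximum of the functions $\ell_i+\tau_i$ for $0\le i\le m$ and $\gamma a+h_i+\tau_{m+1}$ for $i\in\Z$. At $x_0$, only $\ell_0$ attains the maximum. If $1\le i\le m+1$ and $|s-i|\le\frac14$, then $\tau_i$ exceeds every other $\tau_{i'}$ by at least $\eta_i/4$.

Provided that the earlier steps went as above, the point at which cut $i\le m$ is queried depends continuously on $\eta_1,\dots,\eta_{i-1}$ alone. It equals $(-i\gamma,0)$ when these vanish. Choose $\eta_{m+1}$ small, then $\eta_m$ much smaller, and so on. Then $\ell_i+\tau_i$ is the unique maximizer at that point, and the step is still serious because $\vartheta<1$.

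After time $m$, only finitely many distinct subproblems occur. By continuity, their solutions are uniformly close to $(-(m+1)\gamma,p_k)$. Item 1 and the bound on $\tau_{m+1}$ show that $\gamma a+h_{k+1}+\tau_{m+1}$ is the unique maximizer there, and no further step is serious.

For small $\eta_{m+1}$, the function $f$ is $(G_0+1)$-Lipschitz, each piece has slope at least $\gamma/2$ in $a$, and all queried values exceed $-2m\gamma^2$. Finally, replace $f$ by $\max\{f,-\gamma D/2\}$. From any point with $f\le f(x_0)=0$, decreasing $a$ by $D$ reaches a minimizer, so the distance assumption holds. In our normalization, $D\ge m(G_0+1)\ge8m\gamma$ for large $m$. Thus all queried values exceed $-\gamma D/4$. The truncation does not affect the run, and every queried point has
\[
f-\min f\ge\frac{\gamma D}4\ge\frac{cD}{\sqrt{\ln m}}.\qedhere
\]
\end{proof}

\end{document}
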